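\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\newcommand{\sketch}{\noindent\textit{\textbf{Proof sketch:}} }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Two-Layer Untrained Network Priors\\ with Large Random Seeds are Sparsity Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Untrained decoder networks have been proposed as image priors that need fewer measurements than sparsity. The range of such a network depends on a random seed, and we ask how close it comes to an image that is fixed before the seed is drawn. We consider the two-layer ReLU decoder analyzed by Jagatap and Hegde, with a uniform seed of $d_1$ pixels and $k_1$ channels, $k_2$ hidden channels, a local well-conditioned upsampler, and an added output offset. Fix $k_1$ and $k_2$, with $k_2$ not divisible by $3$. As $d_1$ grows, for every image and with probability tending to one, the error of the decoder is within a factor $1-o(1)$ of the error of the best approximation by a constant plus
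\[
(k_1-1)\lfloor k_2/3\rfloor
\]
columns of the upsampler. For two-layer decoders of all sizes, a polynomial-time algorithm that ignores the network matches the decoder's best error, up to a constant factor and any given tolerance, from $O(k_1k_2\log d_1)$ Gaussian measurements. For bilinear decoders with $L$ layers, $N$ parameters and $d$ output pixels we prove a one-sided analogue. It implies that when $NL\log d=o(d_1)$, no fixed continuous picture is approximated asymptotically better than by a flat image.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

An untrained network prior \cite{DIP,DD} models an image as $G(\w;z)$. The seed $z$ is drawn at random once, and the weights $\w$ are fitted to the measurements. Jagatap and Hegde \cite{JH} studied compressive sensing and phase retrieval with this model. For a two-layer decoder with $d$ output pixels, $k_1$ seed channels and $k_2$ hidden channels, they showed that $O(k_1k_2\log d)$ Gaussian measurements give a restricted eigenvalue condition on the range $\S$ of the network. They used this to analyze a projected gradient method, Net-PGD, assuming exact projections onto $\S$. Comparing their bound with the $O(s\log d)$ bound for $s$-sparse images, they argued that network priors compress better at equal image quality.

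This comparison needs an exchange rate: how many nonzero coefficients are $k_1k_2$ weights worth? Counting parameters does not answer the question. The set $\S$ is random, and the scene being imaged does not depend on the seed. So the relevant quantity is $\dist(x,\S)$ for a \emph{fixed} image $x$. It bounds from below the error of every method whose output lies in $\S$, for any measurements and any optimizer. A decoder with few weights might still come close to images that are very far from sparse. We show that for two layers this does not happen, for any image.

\subsection{Our contributions}

Throughout, the image is arbitrary but independent of the seed, and the weights are unrestricted. The two-layer results assume a uniform seed and a local upsampler $U$ of bounded condition number, such as bilinear upsampling.

\begin{itemize}[leftmargin=*]
\item \textbf{The exact exchange rate (Theorem \ref{thm:exact}).} Up to a constant offset, a two-layer decoder with a large seed is equivalent, image by image, to a sparsity prior in the columns of $U$. Every three hidden channels are worth $k_1-1$ coefficients. The sparsity level is determined up to $\nu k_1k_2+k_1$ once the number $d_1$ of seed pixels exceeds $(k_1k_2\log d_1)^{O(1/\nu)}$. It is determined exactly if $3\nmid k_2$ and $d_1\ge(k_1k_2\log d_1)^{O(k_1)}$. An exponential dependence on $k_1$ is necessary for the exact statement.

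\item \textbf{No advantage at the prescribed sample size (Theorem \ref{thm:cs}).} For two-layer decoders of all sizes, $O(k_1k_2\log d_1)$ Gaussian linear measurements let iterative hard thresholding or least squares reach error $O(\dist(x,\S))$, up to any given tolerance. So at the sample size of \cite{JH}, even Net-PGD with exact projections gains at most constant factors over classical recovery.

\item \textbf{A limit at every depth (Theorem \ref{thm:deep}).} A bilinear decoder with $L$ layers and $N\le d$ parameters does essentially no better than a periodic background with a fraction $O(NL\log d/d_1)$ of its interior pixels corrected. For $k$ channels per layer this gives a threshold at $d_1\approx k^2$, up to powers of $\log d$. Below it every fixed continuous picture is approximated with vanishing error. Above it the decoder is asymptotically no better than a flat image.
\end{itemize}

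In the exact regime, Theorem \ref{thm:exact} also gives an efficient approximate solution, for seed-independent inputs, to the projection problem left open in \cite{JH} (Appendix \ref{sec:projection}).

Our constants are large and not optimized. For more than two layers we prove no equivalence. The networks in the experiments of \cite{JH} are deeper and have small seeds, and our results are consistent with their success (Appendix \ref{sec:discussion}).

\subsection{Prior work}

The closest result on representation error is due to Heckel and Hand \cite[Proposition 1]{DD}. They show that an under-parameterized shallow decoder, with any fixed seed, fits only a small part of Gaussian noise. There the target is random and has no structure. We move the randomness to the seed, obtain a bound for every target, and match it from above. In the positive direction, Heckel \cite{heckel} represents piecewise linear signals concisely, using a deterministic seed with two pixels. Over-parameterized decoders are regularized by the optimizer \cite{HS}, and our results do not address them. The stationarity of wide networks with random inputs and random weights was observed in \cite{cheng}. See \cite{survey} for a survey.

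Lower bounds for compressive sensing with generative models were proved in \cite{LS,KKP}. These papers design a generator whose range contains a hard family of signals, such as sparse vectors. Here the architecture is given, and the main task is the converse: to show that the range is of no more use than the sparse vectors it contains.

Our upper bound is a memorization argument. Baum \cite{baum} fits a group of points by passing a hyperplane through them, and Bubeck, Eldan, Lee and Mikulincer \cite{BELM} do this for real labels with four ReLUs per group. Lemma \ref{lem:contains} is a small variant with three. Our contribution is the matching lower bound, which is a factor of three beyond what the parameter count gives. Dereich, Jentzen and Kassing \cite{DJK} describe limits of shallow ReLU networks up to null sets, where one neuron gives a kink and two merging neurons give a jump. Our Lemma \ref{lem:three} is a quantitative statement in the same spirit about the next case, a spike on a set of vanishing measure. The other tools are classical: sign pattern counting \cite{BHLM}, Huber's joint location and scale estimate \cite{huber}, and negative association \cite{JP}.

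\section{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, $\one$ for the all-ones vector and $\mathbf e_l$ for a standard basis vector. The maps $\sigma(t)=\max\{t,0\}$ and $\clip_\lambda(t)=\max\{-\lambda,\min\{t,\lambda\}\}$ act entrywise. If $Z$ has rows $z_1,\dots,z_m$, then $f(Z)=(f(z_1),\dots,f(z_m))$. We put $\dist(x,\S)=\inf_{x'\in\S}\|x-x'\|$. Logarithms are natural, and $c,C,C_0$ are positive absolute constants.

\section{Problem setup}

\subsection{Deep neural network priors}

We use the architecture of \cite{JH}. The seed $Z=Z_1\in\R^{d_1\times k_1}$ has independent entries, uniform on $[0,1]$, with $k_1\ge2$. Its rows $z_i$ are indexed by a square grid of $d_1\ge4$ pixels. Given fixed upsampling matrices $U_l$ and weights $W_l\in\R^{k_l\times k_{l+1}}$, with $k_{L+1}=1$, the decoder computes
\begin{equation}\label{eq:decoder}
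Z_{l+1}=U_l\,\sigma(Z_lW_l)\quad(l<L),\qquad G(\w;z)=Z_LW_L\in\R^d .
\end{equation}
Its range over all weights is $\S$. For $L=2$ we write $U=U_1$ and $P=k_1k_2$, and we also allow a constant offset:
\[
\S^+=\{Uf(Z):f\in\F_2\}\supseteq\S,\qquad
\F_2=\Big\{z\mapsto b+\sum_{j=1}^{k_2}a_j\sigma(\ip{w_j}{z})\ :\ b,a_j\in\R,\ w_j\in\R^{k_1}\Big\}.
\]
Every lower bound on $\dist(x,\S^+)$ applies to $\dist(x,\S)$. In all two-layer results, $U$ is assumed to be $\kappa$-regular in the following sense.

\begin{definition}
A matrix $U\in\R^{d\times d_1}$ is \emph{$\kappa$-regular} if $\|u\|/\kappa\le\|Uu\|\le\|u\|$ for all $u$, and each row of $U$ is supported in a $2\times2$ square of seed pixels.
\end{definition}

Rescaling $U$ does not change the range. After rescaling, the identity and nearest-neighbor upsampling are $1$-regular. \emph{Bilinear upsampling} is $B\otimes B$, where
\[
(Bv)_{2a}=\tfrac34v_a+\tfrac14v_{a-1},\qquad (Bv)_{2a+1}=\tfrac34v_a+\tfrac14v_{a+1},
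\]
indices start at $0$, and an index outside the grid is replaced by $a$. By Gershgorin's theorem the eigenvalues of $B^\top B$ lie in $[1/2,2]$, so bilinear upsampling is $4$-regular after rescaling.

\subsection{Sparsity priors and basic comparisons}

\begin{definition}
The $s$-term error of $x\in\R^d$ is
\[
E_s(x)=\min\{\|x-U(b\one+u)\|:\ b\in\R,\ \|u\|_0\le s\}.
\]
For a vector $v$ of any length, $E^0_s(v)$ is the same quantity with $U=I$.
\end{definition}

Two sparsity levels will appear. They are equal unless $3$ divides $k_2$:
\[
s_\star=(k_1-1)\lfloor k_2/3\rfloor,\qquad s_-=(k_1-1)\lfloor (k_2-1)/3\rfloor .
\]

\begin{lemma}\label{lem:contains}
Almost surely, every $u\in\R^{d_1}$ with $\|u\|_0\le s_-$ equals $\sigma(ZW_1)a$ for some $W_1\in\R^{k_1\times k_2}$ and $a\in\R^{k_2}$. Hence $\dist(x,\S^+)\le E_{s_-}(x)$ for all $x$.
\end{lemma}

A coarse converse holds for any function class of small capacity.

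\begin{definition}
A class $\F$ of real functions has \emph{capacity $H$ on $m$ points} if $H\ge\log m$ and, for all points $z_1,\dots,z_m$ and thresholds $\theta_1,\dots,\theta_{2m}$, the array $(1[f(z_i)>\theta_j])_{i,j}$ takes at most $e^H$ values as $f$ ranges over $\F$.
\end{definition}

The class $\F_2$ has capacity $C_0P\log m$ (Lemma \ref{lem:capacity}).

\begin{lemma}\label{lem:general}
Let $z_1,\dots,z_m$ be i.i.d., and let $\F$ have capacity $H$ on $m$ points. Let $\epsilon\in(0,1]$ and an integer $s\ge1$ satisfy
\begin{equation}\label{eq:admissible}
s\le e^{-16}\epsilon m,\qquad \epsilon s\log(\epsilon m/s)\ge16H .
\end{equation}
Then for every fixed $v\in\R^m$, with probability at least $1-e^{-H}$,
\[
\inf_{f\in\F}\|v-f(Z)\|\ge(1-\epsilon)E^0_s(v).
\]
\end{lemma}

\sketch Center, scale and clip $v$ to get a vector $g\in[-1,1]^m$ with zero sum and $\|g\|^2=s$. At most $s$ entries are clipped, and clipping does not increase distances. The law of the range of $\F$ is invariant under permutations of the coordinates, and a randomly permuted bounded vector is very unlikely to correlate with $g$. A union bound over $e^H$ rounded outputs finishes the argument. Complete proofs of both lemmas, and of the results in Sections \ref{sec:exact}--\ref{sec:deep}, are in Appendix \ref{sec:proofs}.

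\section{Two-layer network priors as sparsity priors}\label{sec:exact}

For large seeds, the construction in Lemma \ref{lem:contains} is essentially the best that the decoder can do.

\begin{theorem}\label{thm:exact}
Consider a two-layer decoder with a uniform seed and a $\kappa$-regular upsampler. Let $\epsilon,\nu\in(0,1)$ and suppose that
\begin{equation}\label{eq:large}
d_1\ge\big(\kappa\,k_1k_2\,\epsilon^{-1}\log d_1\big)^{C/\nu}.
\end{equation}
Put $s=s_\star+k_2\lfloor\nu k_1\rfloor$. For every fixed $x\in\R^d$, with probability at least $1-\epsilon$ over the seed,
\[
(1-\epsilon)\,E_s(x)\ \le\ \dist(x,\S^+)\ \le\ E_{s_-}(x).
\]
In particular, if $3\nmid k_2$ and \eqref{eq:large} holds with $\nu=1/(2k_1)$, then with this probability
\[
(1-\epsilon)\,E_{s_\star}(x)\ \le\ \dist(x,\S^+)\ \le\ E_{s_\star}(x).
\]
\end{theorem}

There is no additive error, and the required seed size does not depend on $x$.

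\medskip
\sketch Subtract the best constant from $x$ and scale so that $E_s(x)=1$. If $Uf(Z)$ beats the sparse approximation, then $f(Z)$ has bounded norm outside $s$ coordinates. Since $d_1$ is large, $f$ is tiny on most of the cube $[0,1]^{k_1}$.

The main step (Lemma \ref{lem:three}) finds where such a function can be large. Group the neurons into clusters of nearly equal hyperplanes. A random path through the cube crosses the clusters one at a time, and $\nabla f$ is small at closely spaced points of the path. So the kinks within each cluster must cancel, unless the cluster cuts off only a tiny corner of the cube. One or two neurons with cancelling kinks are small everywhere. Three or more can produce a spike, but only in a thin slab.

The pixels that matter for $x$ form a small set $T$ that is chosen before the seed. A thin slab contains at most $k_1-1+\lfloor\nu k_1\rfloor$ of the points $z_i$ with $i\in T$, and a tiny corner contains at most $\lfloor\nu k_1\rfloor$. So $f(Z)$ is essentially $s$-sparse on $T$. Outside $T$ the residual is spread out, and the network cannot correlate with it.

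\section{Linear compressive sensing without the network}\label{sec:cs}

We now take the measurement model of \cite{JH}: $y=Ax$, where $A\in\R^{n\times d}$ has independent $\mathcal N(0,1/n)$ entries. Algorithm \ref{algo:iht} is ordinary iterative hard thresholding in the dictionary $\Psi=U\,[\,I\ \ \one/\sqrt{d_1}\,]$. It never uses the seed.

\begin{algorithm}[h]
\caption{Hard thresholding in the columns of the upsampler.}\label{algo:iht}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $y,A,\Psi$, sparsity $s'$, number of iterations $T_{\max}$. Set $u\leftarrow0$.
\FOR{$t=1,\dots,T_{\max}$}
\STATE $v\leftarrow u-\tfrac19(A\Psi)^\top(A\Psi u-y)$
\STATE $u\leftarrow v$ with all but its $s'$ largest entries in magnitude set to zero
\ENDFOR
\STATE \textbf{Output:} $\hat x\leftarrow\Psi u$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cs}
For every $\kappa$ there are constants $C_\kappa,C'_\kappa$ with the following property. Consider a two-layer decoder of any size with a $\kappa$-regular upsampler. Let $\delta\in(0,1)$ and $n\ge C_\kappa P\log d_1$. If $d_1\le C'_\kappa P\log d_1$, let $\hat x$ minimize $\|y-A\hat x\|$ over the range of $U$. Otherwise let $\hat x$ be the output of Algorithm \ref{algo:iht}, with $T_{\max}=\lceil C_\kappa\log(2/\delta)\rceil$ and a suitable $s'=s'(\kappa,P,d_1)$. Then for every fixed $x\in\R^d$, with probability at least $1-d_1^{-P}-e^{-cn}$ over the seed and $A$,
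\[
\|\hat x-x\|\le18\kappa\,\dist(x,\S^+)+\delta\|x\| .
\]
\end{theorem}

\sketch The logarithm in \eqref{eq:admissible} lets us apply Lemma \ref{lem:general} with a sparsity $s$ such that $s\log(ed_1/s)=O(P\log d_1)$. This gives $E_s(x)\le2\kappa\dist(x,\S^+)$, and $n$ is large enough for stable recovery at sparsity $s$.

\section{Decoders of arbitrary depth}\label{sec:deep}

Let $L\ge2$ and $d_1\ge25$, and let every $U_l$ be bilinear upsampling, so that $d=4^{L-1}d_1$. In this section each layer may also have a bias per channel, and $N$ is the total number of parameters.

Each seed pixel lies under a block of $2^{L-1}\times2^{L-1}$ output pixels. Discard the blocks on the boundary of the image. Group the remaining pixels into \emph{classes} according to their two coordinates modulo $3\cdot2^{L-1}$. Each class $\Gamma$ has about $d_1/9$ pixels, and $x_\Gamma$ denotes the restriction of $x$ to it.

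\begin{theorem}\label{thm:deep}
Consider an $L$-layer bilinear decoder with $N\le d$, whose seed has i.i.d.\ rows with any distribution. Let $\epsilon\in(0,1)$ and $s\ge C\epsilon^{-2}NL\log d$. For every fixed $x\in\R^d$, with probability at least $1-d^{-NL}$,
\[
\dist(x,\S)^2\ \ge\ (1-\epsilon)^2\sum_\Gamma E^0_s(x_\Gamma)^2 .
\]
\end{theorem}

The sum is the squared error, away from the boundary, of the best periodic image with $s$ pixels corrected in each class. By a union bound, the inequality still holds with probability at least $1-d^{-NL/2}$ for the best of $d^{NL/2}$ seeds.

\medskip
\sketch At any depth, a block depends only on a $3\times3$ patch of the seed. The pixels of one class are the values of one function on disjoint patches, so Lemma \ref{lem:general} applies to each class.

\begin{corollary}\label{cor:threshold}
Fix a continuous function $\varphi:[0,1]^2\to\R$, and put $\Var(\varphi)=\int\varphi^2-(\int\varphi)^2$. Take a sequence of bilinear decoders with uniform seeds and $d_1\to\infty$, and let $x$ list the values of $\varphi$ at the centers of the $d$ output pixels.
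\begin{enumerate}[label=(\roman*)]
\item If $NL\log d=o(d_1)$, then $\dist(x,\S)^2/d\ge\Var(\varphi)-o(1)$ with probability tending to one.
\item If $d_1\le s_-$ and every hidden layer has at least two channels, then $\dist(x,\S)^2/d\to0$ almost surely.
\end{enumerate}
\end{corollary}

The bound in (i) is the error of the best flat image. With $k$ channels per layer, (i) applies when $d_1\gg k^2L^2\log d$, and (ii) applies up to $d_1\approx k^2/3$. Since $L=O(\log d)$, the two ranges are separated by a factor $O(\log^3d)$.

\appendix

\section{Projection to the network prior}\label{sec:projection}

Each iteration of Net-PGD fits the network to a given vector $v$. Guarantees for this non-convex problem are left open in \cite[Appendix A]{JH}. In the exact regime of Theorem \ref{thm:exact}, sorting gives an approximate solution.

\begin{corollary}
Suppose that $3\nmid k_2$ and that \eqref{eq:large} holds with $\nu=1/(2k_1)$. From $v\in\R^d$ alone one can compute, by linear algebra and sorting, a vector $\hat v$ that almost surely lies in $\S^+$. For every fixed $v$, with probability at least $1-\epsilon$,
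\[
\|v-\hat v\|\le\frac{\kappa}{1-\epsilon}\dist(v,\S^+).
\]
\end{corollary}

\begin{proof}
Let $u=U^\dagger v$ and $r=\|v-Uu\|$. Since $v-Uu$ is orthogonal to the range of $U$, every $t\in\R^{d_1}$ satisfies
\begin{equation}\label{eq:pyth}
r^2+\kappa^{-2}\|u-t\|^2\ \le\ \|v-Ut\|^2\ \le\ r^2+\|u-t\|^2 .
\end{equation}
Let $\hat t$ be a constant plus an $s_\star$-sparse vector attaining $E^0_{s_\star}(u)$. The uncorrected entries of $u$ can be taken to be those closest to the constant, so they are consecutive in sorted order. Thus $\hat t$ is found by trying $s_\star+1$ windows. Put $\hat v=U\hat t$. By \eqref{eq:pyth}, $\|v-\hat v\|\le\kappa E_{s_\star}(v)$. Now apply Lemma \ref{lem:contains} and Theorem \ref{thm:exact}.
\end{proof}

The proof of Lemma \ref{lem:contains} gives the weights explicitly. If Net-PGD uses this projection and starts from a seed-independent point, then all its iterates are independent of the seed, so the corollary applies to each of them. For $\kappa=1$, hard thresholding with an offset is therefore an implementation of Net-PGD with nearly exact projections. This holds for both algorithms of \cite{JH}.

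\section{Discussion on sample complexity}\label{sec:discussion}

\textit{Compressive sensing.} Suppose that a two-layer decoder approximates a fixed image to error $\eta$ with probability greater than $d_1^{-P}$. The proof of Theorem \ref{thm:cs} then shows that classical recovery reaches error $O(\eta)$, up to any tolerance, from $O(P\log d_1)$ measurements. So the bound of \cite{JH} cannot certify more than a constant-factor saving for any image. We do not claim that Net-PGD needs this many measurements on every image.

\textit{Phase retrieval.} Our bounds on $\dist(x,\S)$ do not depend on the measurement model, so they also limit the accuracy of phase retrieval over $\S$. The $O(P\log d)$ guarantee of \cite{JH} assumes a good initialization, whereas the $O(s^2\log d)$ bound for sparse images with which it is compared does not. For $U=I$ and $k_2\ge4$, Lemma \ref{lem:contains} shows that $\S$ contains all vectors of sparsity at most $P/12$. An efficient initialization for all of $\S$ from $O(P\log d)$ Gaussian measurements would thus initialize sparse phase retrieval from $O(s\log d)$ measurements.

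\textit{Seed size.} With one upsampling by two per hidden layer, the MNIST and CelebA networks of \cite{JH} have $d_1=49$ and $d_1=64$. For these networks $s_-=56$ and $s_-=476$. Both satisfy $d_1\le s_-$, so their first layer can produce any image at the resolution of the seed. Corollary \ref{cor:threshold} shows that a condition of this kind is necessary, up to logarithmic factors when the widths are equal. Under-parameterization alone does not make a decoder a good image model.

\section{Additional examples}

\textit{The image must be fixed first.} Let $U=I$. The first column of $Z$ lies in $\S$, and almost surely its entries are distinct. So its $s$-term error is positive for all $s<d_1-1$. The two-layer lower bounds therefore cannot hold for all images simultaneously.

\textit{The exact level needs exponentially large seeds.} In high dimension one neuron can isolate one point, as in \cite{BLN}. Let $k_2=1$, so that $s_\star=0$, and take $w=z_1-\frac7{12}\one$. Each $\ip{w}{z_i}$ is a sum of $k_1$ independent terms in $[-1,1]$. The terms have mean $1/24$ if $i=1$ and $-1/24$ otherwise. By Hoeffding's inequality, with probability at least $1-d_1e^{-k_1/1152}$, the vector $\sigma(Zw)$ is a positive multiple of $\mathbf e_1$. Then $x=U\mathbf e_1$ lies in $\S$, although $E_0(x)>0$. So for $\epsilon\le1/2$ the exact statement of Theorem \ref{thm:exact} requires $d_1\ge\frac12e^{k_1/1152}$.

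\section{Proofs and supporting lemmas}\label{sec:proofs}

We use the following published results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item For $M$ real polynomials $p_i$ of degree at most $\Delta\ge1$ in $N$ variables, the vector $(1[p_i>0])_i$ takes at most $(11M\Delta)^N$ values. This is trivial for $M<N$, and otherwise follows from the bound $2(2eM\Delta/N)^N$ in \cite[Lemma 17]{BHLM}.
\item Let $\phi\in\R^m$ and let $\pi$ be a uniform permutation. If the functions $h_i\ge0$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod_ih_i(\phi_{\pi(i)})\le\prod_i\mathbb E\,h_i(\phi_{\pi(i)})$ \cite{JP}.
\item Suppose that a family of sets cuts out at most $\Pi$ subsets of any $m$ points. Let $\mu_m$ be the empirical measure of $m$ independent samples from $\mu$. Then the supremum of $|\mu_m-\mu|$ over the family exceeds $t$ with probability at most $8\Pi e^{-mt^2/32}$ \cite[Theorem 12.5]{DGL}.
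\item Fix $M$ subspaces of dimension at most $r$, and let $n\ge C(r+\log M)$. With probability at least $1-e^{-cn}$, the Gaussian matrix $A$ satisfies $\frac12\|v\|\le\|Av\|\le2\|v\|$ on all of them. This is \cite[Theorem 4.6.1]{V} with a union bound.
\item Let $F(u)=\|y-\Phi u\|^2$. Suppose that $a\|u\|^2\le\|\Phi u\|^2\le a'\|u\|^2$ whenever $\|u\|_0\le2s'+s$, where $s'\ge32(a'/a)^2s$. Start from $0$, take gradient steps of size $1/(3a')$, and threshold to sparsity $s'$ after each. After $O((a'/a)\log(2/\eta))$ steps, $F\le\min_{\|u\|_0\le s}F(u)+\eta F(0)$ \cite[Theorem 1]{JTK}.
\end{enumerate}

\subsection{Sparse vectors in the range}

\begin{proof}[Proof of Lemma \ref{lem:contains}]
Almost surely, every set of at most $k_1$ rows of $Z$ is linearly independent. Sort the nonzero entries of $u$ by value. Cut them into at most $\lfloor(k_2-1)/3\rfloor$ consecutive groups of size at most $k_1-1$. At most one group contains both signs.

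Let $I$ be the index set of a group. No row outside $I$ lies in the span of the rows in $I$. So there is a vector $w$ such that $\ip{w}{z_i}=0$ exactly when $i\in I$. Choose $v,v'$ with $\ip{v}{z_i}=\sigma(u_i)$ and $\ip{v'}{z_i}=\sigma(-u_i)$ for $i\in I$. Scale $w$ so that $|\ip{w}{z_i}|\ge\max\{|\ip{v}{z_i}|,|\ip{v'}{z_i}|\}$ for all $i\notin I$, and put
\[
h(z)=\big[\sigma(\ip{w+v}{z})+\sigma(\ip{w-v}{z})\big]-\big[\sigma(\ip{w+v'}{z})+\sigma(\ip{w-v'}{z})\big].
\]
For $i\notin I$ both brackets equal $2\sigma(\ip{w}{z_i})$, so $h(z_i)=0$. For $i\in I$ we get $h(z_i)=\sigma(u_i)-\sigma(-u_i)=u_i$. If the group has one sign, take $v=0$ or $v'=0$, so that $h$ uses three neurons. The sum over all groups uses at most $3\lfloor(k_2-1)/3\rfloor+1\le k_2$ neurons.
\end{proof}

\subsection{The lower bound for classes of small capacity}

\begin{lemma}\label{lem:capacity}
For $m\ge2$, the class $\F_2$ has capacity $C_0P\log m$ on $m$ points, where $C_0\ge2$.
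\end{lemma}

\begin{proof}
By (F1), each neuron has at most $(11m)^{k_1}$ activation patterns on the points. Once all these patterns are fixed, the $2m^2$ numbers $f(z_i)-\theta_j$ are polynomials of degree at most two in at most $3P$ parameters. So there are at most $(11m)^P(44m^2)^{3P}$ arrays.
\end{proof}

\begin{lemma}\label{lem:corr}
Let $z_1,\dots,z_m$ be i.i.d., and let $\F$ have capacity $H$ on $m$ points. Fix $b\in\R$, $\tau>0$ and $g\in\R^m$ with $\sum_ig_i=0$. Let $\phi_f$ be the vector $\clip_1((f(Z)-b\one)/\tau)$ with each entry rounded up to a multiple of $1/m$.
\begin{enumerate}[label=(\alph*)]
\item With probability at least $1-e^{-H}$, all $f\in\F$ satisfy $\ip{g}{\phi_f}\le\sqrt{8H}\,\|g\|$.
\item Suppose that $\|g\|_\infty\le1$, $\|g\|^2=s$ and \eqref{eq:admissible} holds. With probability at least $1-e^{-H}$, all $f\in\F$ with $\|\phi_f\|^2\le4s$ satisfy $\ip{g}{\phi_f}\le\epsilon s/2$.
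\end{enumerate}
\end{lemma}

\begin{proof}
The vector $\phi_f$ is determined by comparing $f(Z)$ with the $2m$ thresholds $b+\tau j/m$, $-m\le j<m$. So for each $Z$ it takes at most $e^H$ values. Permuting the $z_i$ by an independent uniform permutation $\pi$ preserves their law and permutes each $\phi_f$. Condition on the unpermuted points. It then suffices to show, for a fixed $\phi\in[-1,1]^m$, that $X=\sum_ig_i\phi_{\pi(i)}$ exceeds the stated bound with probability at most $e^{-2H}$.

Split $X$ according to the sign of $g_i$. By Cauchy--Schwarz and (F2), for $\beta>0$,
\begin{equation}\label{eq:mgf}
\log\mathbb Ee^{\beta X}\le\frac12\sum_i\log\Big(\frac1m\sum_je^{2\beta g_i\phi_j}\Big).
\end{equation}
Let $\bar\phi$ be the mean of the entries of $\phi$.

(a) We may assume $g\neq0$. By Hoeffding's lemma, the $i$th logarithm is at most $2\beta g_i\bar\phi+2\beta^2g_i^2$. The linear terms sum to zero, so $\log\mathbb Ee^{\beta X}\le\beta^2\|g\|^2$. Hence $\Pr[X>t]\le\exp(-t^2/(4\|g\|^2))$. Take $t=\sqrt{8H}\|g\|$.

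(b) For $a\ge0$ and $|y|\le1$ we have $e^{ay}\le1+ay+y^2e^a$. So the $i$th logarithm is at most $2\beta g_i\bar\phi+g_i^2e^{2\beta}\|\phi\|^2/m$. If $\|\phi\|^2\le4s$, then \eqref{eq:mgf} is at most $2s^2e^{2\beta}/m$. Choose $e^{2\beta}=R:=\epsilon m/s\ge e^{16}$. By Markov's inequality,
\[
\Pr[X>\epsilon s/2]\le\exp\big(2\epsilon s-\tfrac14\epsilon s\log R\big)\le\exp\big(-\tfrac18\epsilon s\log R\big)\le e^{-2H}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:general}]
Assume $E^0_s(v)>0$. Let $g$ maximize $\ip{g}{v}$ subject to $\sum_ig_i=0$, $\|g\|_\infty\le1$ and $\|g\|^2\le s$. The point $0$ satisfies the inequalities strictly, so the Karush--Kuhn--Tucker conditions give
\[
v=b\one+\tau g+\xi,\qquad \tau\ge0,\qquad \tau(s-\|g\|^2)=0,
\]
where $\xi_ig_i\ge0$, and $\xi_i=0$ unless $|g_i|=1$. At most $s$ entries have $|g_i|=1$. Hence $\xi$ is $s$-sparse and
\[
0<E^0_s(v)\le\tau\|g\|\le\tau\sqrt s .
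\]
It follows that $\tau>0$, $\|g\|^2=s$ and $g=\clip_1((v-b\one)/\tau)$. None of $b,\tau,g$ depends on $Z$.

Work on the event of Lemma \ref{lem:corr}(b), and let $f\in\F$. If $\|\phi_f\|>2\sqrt s$, then $\|g-\phi_f\|\ge\sqrt s$. Otherwise $\|g-\phi_f\|\ge\ip{g}{g-\phi_f}/\sqrt s\ge(1-\epsilon/2)\sqrt s$. Rounding moves a vector by at most $m^{-1/2}$. By \eqref{eq:admissible} and $H\ge\log m$ we have $\epsilon s\ge16$ and $\epsilon m\ge1$, so $m^{-1/2}\le\epsilon\sqrt s/2$. Since clipping is $1$-Lipschitz,
\[
\|v-f(Z)\|\ge\tau\big(\|g-\phi_f\|-m^{-1/2}\big)\ge(1-\epsilon)\tau\sqrt s\ge(1-\epsilon)E^0_s(v).\qedhere
\]
\end{proof}

\subsection{A spike needs three neurons}

In this subsection and the next, $k=k_1$, $p=k_2$, $Q=[0,1]^k$, and $\mu$ is the uniform probability measure on $Q$. A \emph{$\zeta$-slab} is a set $\{z:|\ip{w}{z}|\le\zeta\}$ with $\|w\|_\infty=1$. A \emph{$\zeta$-cap} is a closed halfspace of $\mu$-measure at most $\zeta$.

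We need two volume bounds. For unit vectors $w,w'$ with $\min_\pm\|w\pm w'\|\ge\theta>0$,
\begin{equation}\label{eq:volume}
\mu\{|\ip{w}{z}|\le h\}\le2\sqrt k\,h,\qquad
\mu\{|\ip{w}{z}|\le h,\ |\ip{w'}{z}|\le h\}\le4kh^2/\theta .
\end{equation}
For the first, integrate over a coordinate with $|w_l|\ge k^{-1/2}$. For the second, the squared $2\times2$ minors of $(w,w')$ sum to $1-\ip{w}{w'}^2\ge\theta^2/2$. So some minor has absolute value at least $\theta/k$, and we integrate over its two coordinates.

\begin{lemma}\label{lem:three}
Let $0<\zeta\le(20kp)^{-2}$ and $\alpha>0$. Let $f\in\F_2$ satisfy $\mu\{|f|>\alpha\}\le\zeta^6$. Then there is a family of at most $p$ sets, each a $\zeta$-slab or a $\zeta$-cap, and at most $\lfloor p/3\rfloor$ of them slabs, such that $|f|\le\alpha\zeta^{-11}$ at every point of $Q$ outside their union.
\end{lemma}

\begin{proof}
Discard neurons with $w_j=0$ and rescale the others so that $\|w_j\|=1$.

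\emph{Step 1: the gradient is usually small.} Put $\gamma=\zeta^6$. Call $z\in Q$ \emph{good} if all the points $z+\gamma\mathbf e_l$ lie in $Q$, if $|f|\le\alpha$ at $z$ and at these $k$ points, and if $|\ip{w_j}{z}|>\gamma$ for all $j$. By \eqref{eq:volume},
\[
\mu\{\text{not good}\}\le k\gamma+(k+1)\zeta^6+2p\sqrt k\,\gamma\le5kp\,\zeta^6 .
\]
At a good point, $f$ is affine on each segment $[z,z+\gamma\mathbf e_l]$. Hence
\begin{equation}\label{eq:grad}
\|\nabla f(z)\|\le2\sqrt k\,\alpha\zeta^{-6}.
\end{equation}

\emph{Step 2: clusters.} Join neurons $i$ and $j$ if $\min_\pm\|w_i\pm w_j\|\le\zeta^2$. Call the connected components \emph{clusters}. Since $\sigma(t)=\sigma(-t)+t$, we may replace any $w_j$ by $-w_j$ at the cost of a linear term. In each cluster $K$, pick one vector $w_K$ and orient it so that $\mu\{\ip{w_K}{z}>0\}\le1/2$. Orient the others along a spanning tree, so that $\|w_j-w_K\|\le p\zeta^2$ for $j\in K$. Then
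\[
f=\ell+\sum_Kf_K,\qquad f_K(z)=\sum_{j\in K}a_j\sigma(\ip{w_j}{z}),
\]
where $\ell$ is affine. Put $v_K=\sum_{j\in K}a_jw_j$ and $\rho=p\sqrt k\,\zeta^2$. For $z\in Q$ and $j\in K$ we have $|\ip{w_j-w_K}{z}|\le\rho$. So on $Q$,
\begin{equation}\label{eq:sides}
f_K(z)=0\ \text{ if }\ip{w_K}{z}<-\rho,\qquad f_K(z)=\ip{v_K}{z}\ \text{ if }\ip{w_K}{z}>\rho .
\end{equation}
The set $\mathsf B_K=\{|\ip{w_K}{z}|\le\rho\}$ has measure at most $2kp\zeta^2\le\zeta/2$. It lies in a $\zeta$-slab, because $\sqrt k\rho\le\zeta$. Call $K$ \emph{marginal} if $\mathsf H_K=\{\ip{w_K}{z}\ge-\rho\}$ is a $\zeta$-cap.

\emph{Step 3: the kinks of a non-marginal cluster cancel.} Fix a cluster $K$ that is not marginal. We claim that
\begin{equation}\label{eq:cancel}
\|v_K\|\le8\sqrt k\,\alpha\zeta^{-10}.
\end{equation}
Let $\psi(t)=\dist(t,2\mathbb Z)$, applied entrywise, and let $\xi,\xi'$ be independent and uniform on $[0,2]^k$. Put $J=\lceil\zeta^{-4}\rceil$ and
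\[
y_i=\psi\big(\xi+(i/J)\xi'\big),\qquad i=0,\dots,J .
\]
Each $y_i$ is uniform on $Q$, the endpoints $y_0$ and $y_J$ are independent, and $\|y_{i+1}-y_i\|\le h:=2\sqrt k/J$. Consider three events.
\begin{enumerate}[label=(\roman*)]
\item $\ip{w_K}{y_0}<-\rho$ and $\ip{w_K}{y_J}>\rho$. The two conditions have probabilities at least $\frac12-\mu(\mathsf B_K)\ge\frac14$ and $\zeta-\mu(\mathsf B_K)\ge\zeta/2$. So this event has probability at least $\zeta/8$.
\item All the $y_i$ are good. This fails with probability at most $(J+1)\,5kp\zeta^6\le15kp\zeta^2$.
\item There are no $i<J$, $j\in K$ and $j'\notin K$ with $|\ip{w_j}{y_i}|\le h$ and $|\ip{w_{j'}}{y_i}|\le h$. By \eqref{eq:volume} with $\theta=\zeta^2$, this fails with probability at most $Jp^2\cdot4kh^2/\zeta^2\le16k^2p^2\zeta^2$.
\end{enumerate}
Since $31k^2p^2\zeta^2<\zeta/8$, some path satisfies all three. By (i), $\nabla f_K(y_0)=0$ and $\nabla f_K(y_J)=v_K$. If $\nabla f_K$ changes between $y_i$ and $y_{i+1}$, then some neuron of $K$ changes sign. By (iii), no neuron outside $K$ changes sign in that step. So the change in $\nabla f_K$ equals the change in $\nabla f$, which has norm at most $4\sqrt k\alpha\zeta^{-6}$ by (ii) and \eqref{eq:grad}. Summing over $J\le2\zeta^{-4}$ steps proves \eqref{eq:cancel}.

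\emph{Step 4: clusters of size at most two.} If $|K|\le2$, then $|f_K(z)|\le2\|v_K\|\|z\|$ for every $z$. For one neuron this holds because $|a_j|=\|v_K\|$. For two neurons with $a_1\ge0\ge a_2$,
\[
|f_K(z)|=\big|\sigma(\ip{a_1w_1}{z})-\sigma(\ip{-a_2w_2}{z})\big|\le|\ip{v_K}{z}| .
\]
For two neurons with $a_1a_2\ge0$, we have $\ip{w_1}{w_2}\ge0$. Hence $\|v_K\|^2\ge a_1^2+a_2^2$ and $|a_1|+|a_2|\le2\|v_K\|$.

\emph{Step 5: conclusion.} Let $\mathcal X$ be the union of $\mathsf H_K$ over marginal clusters and of $\mathsf B_K$ over non-marginal clusters with $|K|\ge3$. It is covered by a family of the required form, and $\mu(\mathcal X)\le p\zeta$. By \eqref{eq:sides}, \eqref{eq:cancel} and Step 4,
\[
|f-\ell|\le\omega:=16kp\,\alpha\zeta^{-10}\qquad\text{on }Q\setminus\mathcal X .
\]
So $|\ell|\le2\omega$ on a set of measure at least $1-p\zeta-\zeta^6\ge1/2$. If $\ell$ has slope $t\ne0$ in some coordinate, then $\mu\{|\ell|\le2\omega\}\le4\omega/|t|$. Thus all slopes are at most $8\omega$ in absolute value, and $|\ell|\le(2+8k)\omega$ on $Q$. On $Q\setminus\mathcal X$ we obtain
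\[
|f|\le(3+8k)\omega\le160k^2p\,\alpha\zeta^{-10}\le\alpha\zeta^{-11}.\qedhere
\]
\end{proof}

Next we bound the number of prescribed random points in a slab or a cap.

\begin{lemma}\label{lem:few}
Draw at most $M$ independent points from $\mu$. Let $\zeta,\delta\in(0,1/2)$ and let $q\ge0$ be an integer. Except with probability
\begin{equation}\label{eq:few}
(12kM)^k(4M)^q\zeta^{q+1}+2kM\delta+(13k/\delta)^{k+1}(M\zeta)^{q+1},
\end{equation}
every $\zeta$-slab contains at most $k-1+q$ of the points, and every $\zeta$-cap contains at most $q$.
\end{lemma}

\begin{proof}
\emph{Slabs.} We may assume that some coordinate of $w$ equals $1$. Round the others toward zero to multiples of $\zeta/k$, obtaining $w'$. Within $Q$, the slab lies in $\{|\ip{w'}{z}|\le2\zeta\}$, which has measure at most $4\zeta$. There are at most $(3k)^k\zeta^{1-k}$ choices of $w'$. Each of these sets contains $k+q$ of the points with probability at most $(4M\zeta)^{k+q}$. This gives the first term.

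\emph{Caps.} Except with probability $2kM\delta$, all points lie in $Q_\delta=[\delta,1-\delta]^k$. Write a cap that meets $Q$ as $\mathsf H=\{\ip{w}{z}\ge t\}$, with $\|w\|_\infty=|w_l|=1$ and $|t|\le k$. Round $w$ toward zero to $w'\in\frac{\delta}{4k}\mathbb Z^k$. Choose $t'\in\frac\delta4\mathbb Z$ in $[t-\delta/2,\,t-\delta/4]$, and put $\mathsf H'=\{\ip{w'}{z}\ge t'\}$. There are at most $(13k/\delta)^{k+1}$ choices of $\mathsf H'$.

We have $\mathsf H\cap Q\subseteq\mathsf H'$, and $\ip{w}{z}\ge t-\delta$ on $\mathsf H'\cap Q$. So translation by $\delta w_l\mathbf e_l$ maps $\mathsf H'\cap Q_\delta$ into $\mathsf H\cap Q$. Therefore $\mu(\mathsf H'\cap Q_\delta)\le\zeta$, even when $\delta$ is much larger than $\zeta$. Each such set contains $q+1$ of the points with probability at most $(M\zeta)^{q+1}$. A union bound gives the last term.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

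The upper bound is Lemma \ref{lem:contains}. For the lower bound put
\[
m=d_1,\quad \Lambda=\kappa P\epsilon^{-1}\log m,\quad \zeta=m^{-1/40},\quad \lambda=\Lambda^{-3},\quad q=\lfloor\nu k\rfloor,\quad H=C_0P\log m .
\]
We have $\Lambda\ge2$, so \eqref{eq:large} gives $\Lambda\ge\log m\ge C\log2$. Thus $\log m$ and $\Lambda$ exceed any given constant once $C$ is large. Also
\begin{equation}\label{eq:sizes}
\zeta\le\Lambda^{-C/40},\qquad \zeta^{q+1}\le\zeta^{\nu k}\le\Lambda^{-Ck/40},\qquad s\le2P,\qquad H\le C_0\Lambda,\qquad \Lambda^{-1}\le\epsilon/\log m .
\end{equation}
All inequalities below hold for a sufficiently large absolute constant $C$.

\emph{Step 1: a deterministic set of pixels.} We may assume $E_s(x)>0$. Both $E_s(x)$ and $\dist(x,\S^+)$ are homogeneous, and neither changes when a multiple of $U\one$ is added to $x$. So we may assume that
\[
E_s(x)=\|x-Uu_0\|=1,\qquad \|u_0\|_0\le s .
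\]
Let $g=U^\top(x-Uu_0)$. Then $\|g\|\le1$, and $\sum_ig_i=0$ because the offset $0$ is optimal. Put
\[
T_0=\supp(u_0)\cup\{i:|g_i|>\lambda^2\}.
\]
Let $T_j$ be the set of seed pixels within $\ell_\infty$-distance $j$ of $T_0$, and let $T=T_{s+1}$. These sets do not depend on the seed, and
\[
|T|\le(2s+3)^2(s+\lambda^{-4})\le\Lambda^{15}.
\]

\emph{Step 2: three events.} Each of the following fails with probability at most $\epsilon/3$.
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item Every $f\in\F_2$ satisfies $\ip{g}{\clip_\lambda(f(Z))}\le\lambda(\sqrt{8H}+1)$.
\item For every $f\in\F_2$, the measure $\mu\{|f|>\zeta^{12}\}$ exceeds the fraction of indices with $|f(z_i)|>\zeta^{12}$ by at most $\zeta^6/2$.
\item Among the points $z_i$ with $i\in T$, every $\zeta$-slab contains at most $k-1+q$ and every $\zeta$-cap contains at most $q$.
\end{enumerate}
For (E1), apply Lemma \ref{lem:corr}(a) with $b=0$ and $\tau=\lambda$. The extra $1$ covers the rounding, and the failure probability is at most $e^{-H}\le1/m$. For (E2), apply (F3) with $\Pi=e^{2H}$, which is valid because $\F_2=-\F_2$. The failure probability is at most $8\exp(2H-m^{0.7}/128)$. For (E3), apply Lemma \ref{lem:few} with $M=\Lambda^{15}$ and $\delta=\Lambda^{-18}$. Since $q\le k\le\Lambda$, the bound \eqref{eq:few} is at most $2\Lambda^{-2}+2\Lambda^{53k}\zeta^{q+1}$, which is at most $\epsilon/3$ by \eqref{eq:sizes}.

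From now on assume (E1)--(E3). Let $f\in\F_2$ and $t=f(Z)$. We must show that $\|x-Ut\|\ge1-\epsilon$, so we may assume $\|x-Ut\|\le1$. Then
\begin{equation}\label{eq:close}
\|t-u_0\|\le\kappa\|Ut-Uu_0\|\le2\kappa .
\end{equation}

\emph{Step 3: the output is nearly sparse on $T$.} By \eqref{eq:close}, the number of indices with $|t_i|>\zeta^{12}$ is at most
\[
s+4\kappa^2\zeta^{-24}\le\zeta^{-34}/2=m\zeta^6/2 .
\]
By (E2), $\mu\{|f|>\zeta^{12}\}\le\zeta^6$. Since $\zeta\le(20P)^{-2}$, Lemma \ref{lem:three} applies with $\alpha=\zeta^{12}$. It gives $|f|\le\zeta$ outside at most $p$ slabs and caps, of which at most $\lfloor p/3\rfloor$ are slabs. By (E3), the set $I=\{i\in T:|t_i|>\zeta\}$ satisfies
\[
|I|\le\lfloor p/3\rfloor(k-1)+pq=s .
\]

\emph{Step 4: the rest of the output does not help.} One of the $s+1$ disjoint sets $T_{j+1}\setminus T_j$, $0\le j\le s$, misses $I$. Fix such a $j$. Write $t=t^{\rm sp}+t^{\rm in}+t^{\rm out}$, where the three vectors are the restrictions of $t$ to $I\cap T_j$, to $T_{j+1}\setminus I$, and to the complement of $T_{j+1}$. Then
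\[
\|t^{\rm sp}\|_0\le s,\qquad \|t^{\rm in}\|\le\zeta\sqrt{|T|}\le\Lambda^{-1}\le\epsilon/2,\qquad \|t^{\rm out}\|\le2\kappa .
\]
The last bound follows from \eqref{eq:close}, since $u_0$ is supported in $T_0$.

The vector $u_0-t^{\rm sp}$ is supported in $T_j$, at distance at least two from the support of $t^{\rm out}$. No row of $U$ meets both supports, so $\ip{U(u_0-t^{\rm sp})}{Ut^{\rm out}}=0$. Hence $\ip{x-Ut^{\rm sp}}{Ut^{\rm out}}=\ip{g}{t^{\rm out}}$. Since $\|x-Ut^{\rm sp}\|\ge E_s(x)=1$,
\begin{equation}\label{eq:expand}
\|x-Ut^{\rm sp}-Ut^{\rm out}\|^2\ge1-2\ip{g}{t^{\rm out}} .
\end{equation}
To bound the inner product, write
\[
\ip{g}{t^{\rm out}}=\ip{g}{\clip_\lambda(t)}-\sum_{i\in T_{j+1}}g_i\clip_\lambda(t_i)+\sum_{i\notin T_{j+1}}g_i\big(t_i-\clip_\lambda(t_i)\big).
\]
The first term is bounded by (E1). By Cauchy--Schwarz, the second is at most $\lambda\sqrt s+\|t^{\rm in}\|$ in absolute value. In the third, $|g_i|\le\lambda^2$ and $|t_i-\clip_\lambda(t_i)|\le t_i^2/\lambda$, so it is at most $4\kappa^2\lambda$. By \eqref{eq:sizes} and $\kappa\le\Lambda$,
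\[
\ip{g}{t^{\rm out}}\le\lambda\big(\sqrt{8H}+1+\sqrt s+4\kappa^2\big)+\Lambda^{-1}\le6\Lambda^{-1}\le\epsilon/4 .
\]
With \eqref{eq:expand} and $\|Ut^{\rm in}\|\le\epsilon/2$, this gives $\|x-Ut\|\ge\sqrt{1-\epsilon/2}-\epsilon/2\ge1-\epsilon$.

Finally, if $\nu=1/(2k_1)$ and $3\nmid k_2$, then $s=s_\star=s_-$. \qed

\subsection{Proof of Theorem \ref{thm:cs}}

Put $m=d_1$, $H=C_0P\log m$ and $R=m/H$. We choose $C'_\kappa$ large, and then $C_\kappa$ larger.

Suppose first that $m>C'_\kappa P\log m$, so that $R$ is large. Let $s=\lceil64H/\log R\rceil$. Since $H\ge\log R$, we have $R\log R/65\le m/s\le R\log R/64$. For large $R$ it follows that \eqref{eq:admissible} holds with $\epsilon=1/2$, and that $s\log(em/s)\le130H$. Apply Lemma \ref{lem:general} to $U^\dagger x$ and use both sides of \eqref{eq:pyth}. With probability at least $1-m^{-P}$,
\begin{equation}\label{eq:coarse}
E_s(x)\le2\kappa\dist(x,\S^+).
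\end{equation}

Choose $u_*$ with $\|u_*\|_0\le s+1$ and $\|x-\Psi u_*\|=E_s(x)$. Put $s'=\lceil32(48\kappa^2)^2\rceil(s+1)$ and $s''=2s'+s+1$. For large $R$ we have $s''\le m/4$. If $u=(u',b)\in\R^m\times\R$ is $s''$-sparse, then
\[
\big|2b\ip{u'}{\one}\big|/\sqrt m\le|b|\|u'\|\le\tfrac12\|u\|^2,
\qquad\text{so}\qquad
\frac{\|u\|^2}{2\kappa^2}\le\|\Psi u\|^2\le\frac32\|u\|^2 .
\]
Also $s''\log(e(m+1)/s'')=O_\kappa(H)$. So by (F4), with probability at least $1-e^{-cn}$, the matrix $A$ changes by a factor of at most two the norms of $x$, of $x-\Psi u_*$, and of all $\Psi u$ with $\|u\|_0\le s''$.

Now (F5) applies to $\Phi=A\Psi$ at sparsity $s+1$, with $a=1/(8\kappa^2)$ and $a'=6$. Its iteration is Algorithm \ref{algo:iht}. Taking $\eta=\delta^2/16$ gives
\[
\|y-A\hat x\|\le\|A(x-\Psi u_*)\|+\tfrac\delta4\|Ax\|\le2E_s(x)+\tfrac\delta2\|x\| .
\]
Hence $\|\hat x-\Psi u_*\|\le2\|A(\hat x-\Psi u_*)\|\le8E_s(x)+\delta\|x\|$. Therefore $\|\hat x-x\|\le9E_s(x)+\delta\|x\|$, and \eqref{eq:coarse} completes this case.

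If $m\le C'_\kappa P\log m$, let $x_U$ be the orthogonal projection of $x$ onto the range of $U$. By (F4), with probability at least $1-e^{-cn}$, the matrix $A$ changes norms by a factor of at most two on the span of $x$ and this range. Least squares gives $\|A(\hat x-x_U)\|\le2\|A(x-x_U)\|$. Hence $\|\hat x-x\|\le9\|x-x_U\|\le9\dist(x,\S^+)$. \qed

\subsection{Proofs for decoders of arbitrary depth}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
The entries $(Bv)_i$ with $2a-1\le i\le2b+2$ depend only on $v_{a-1},\dots,v_{b+1}$. So a block with a margin of one pixel depends only on the corresponding block of the previous layer, again with a margin of one pixel. By induction, an output block depends only on the $3\times3$ seed patch centered at its seed pixel. For an interior block the boundary rule is never used, so the map from patch to block is the same for all interior blocks.

Fix a class $\Gamma$ and put $m=|\Gamma|$. Its pixels have the same position within their blocks, and their patches are disjoint. So the output on $\Gamma$ is the vector of values of one function $f_\w$ at $m$ i.i.d.\ patches.

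We bound the capacity of $\{f_\w\}$ layer by layer, as in \cite{BHLM}. Any $m$ patches can be placed in one seed. Once the activation patterns of the earlier layers are fixed, the at most $dN\le d^2$ pre-activations of the next hidden layer are polynomials of degree at most $L$ in the $N$ parameters. At the output, the same holds for the at most $2d^2$ differences between pixel values and thresholds. Applying (F1) $L$ times gives at most $(22d^2L)^{NL}$ arrays. Since $L\le d$, the class has capacity $H=C_0NL\log d$, after enlarging $C_0$ if necessary.

If $m\le s$, then $E^0_s(x_\Gamma)=0$. Otherwise put $s_0=\lceil H/\epsilon\rceil$. For $C\ge2e^{16}C_0$ we have $s_0\le e^{-16}\epsilon s\le e^{-16}\epsilon m$, so $s_0$ satisfies \eqref{eq:admissible}. By Lemma \ref{lem:general}, except with probability $e^{-H}$, all weights satisfy
\[
\|x_\Gamma-G(\w;z)_\Gamma\|\ge(1-\epsilon)E^0_{s_0}(x_\Gamma)\ge(1-\epsilon)E^0_s(x_\Gamma).
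\]
Square and sum over the classes. There are at most $d$ of them, and $de^{-H}\le d^{-NL}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
(i) Apply Theorem \ref{thm:deep} with $\epsilon=(NL\log d/d_1)^{1/4}=o(1)$ and the smallest permitted $s$, which is $o(d_1)$. Each class is a grid of spacing $3/\sqrt{d_1}$ that fills $[0,1]^2$ up to a margin $O(d_1^{-1/2})$. By uniform continuity, the averages of $\varphi$ and $\varphi^2$ over a class converge to their integrals, uniformly over classes. Since $\varphi$ is bounded, this remains true after any $s$ points are deleted. Hence $E^0_s(x_\Gamma)^2\ge|\Gamma|(\Var(\varphi)-o(1))$. The classes together contain $(1-o(1))d$ pixels, which proves (i).

(ii) Let $u$ list the values of $\varphi$ at the centers of the seed pixels. Since $d_1\le s_-$, Lemma \ref{lem:contains} gives $u=\sigma(ZW_1)a$ almost surely. Each later hidden layer can pass a signal $v$ through two channels, as $\sigma(v)-\sigma(-v)$. So $U_{L-1}\cdots U_1u\in\S$. Each pixel of this image is a convex combination of values of $\varphi$ at points within distance $O(d_1^{-1/2})$ of that pixel. Uniform continuity finishes the proof.
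\end{proof}

\end{document}
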